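# On the NP-completeness of germ estimation in fixed-grain germ–grain models: a direct proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sidiropoulos showed that maximum likelihood estimation of the germs of a binomial germ–grain random set is NP-complete. His proof works with known, non-random grains on a finite lattice, and imports its hardness from Minimum Cover. This paper proves the theorem in the same setting in a few lines, from Cook's theorem alone. The result holds for every fixed rational intensity in $(0,1/2)$, even when the observation is the whole lattice. A second short argument extends it to models in which all germs carry the same grain, given as part of the input, and the observation is a solid rectangle or an interval. This yields the corresponding statements for lattice Boolean models and minimal skeletons.

*Keywords:* Random sets; Germ–grain models; Boolean model; NP-completeness; Satisfiability

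## 1. Introduction

Let $L$ be a finite lattice, and attach to each site $p\in L$ a known non-empty set $G_p\subseteq L$, its *grain*. Declare each site a *germ* independently with probability $\lambda$, the *intensity*. If $P$ is the set of germs, the *fixed-grain binomial germ–grain* random set is

$$X=U(P),\qquad U(P)=\bigcup_{p\in P}G_p .$$

Given an observation $S$, a maximum likelihood estimate of the germs, in the sense of [1, Eq. (1)], is a set $P\subseteq L$ that maximizes

$$\ell(P)=\begin{cases}\lambda^{|P|}(1-\lambda)^{|L|-|P|}, & U(P)=S,\\ 0, & \text{otherwise.}\end{cases}$$

As usual, NP-completeness refers to the threshold form of the optimization problem.

**Problem 1** (Germ estimation). **Instance:** $L$, the grains $G_p$, a set $S\subseteq L$, and rationals $\lambda\in(0,1)$ and $\theta>0$. Sets are listed explicitly and numbers are written in binary. **Question:** Is there a set $P\subseteq L$ with $\ell(P)\ge\theta$?

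The only outside result needed for the two theorems below is Cook's theorem [2]: *it is NP-complete to decide whether a Boolean formula in conjunctive normal form (CNF) is satisfiable.*

The proof in [1] rewrites germ estimation as Minimum Cover and then cites the NP-completeness of that problem, so the combinatorial work lies in the citation. Garey and Johnson [3] reach Minimum Cover from satisfiability through 3-SAT, three-dimensional matching and exact cover by 3-sets. Karp [4] goes through clique and vertex cover.

The proof given here needs no intermediate problem. It reads a formula as a germ–grain model whose sites are the literals and the clauses. The device of pairing each literal with its negation and allowing one choice per variable is folklore from classroom reductions to Dominating Set and Set Cover, and no novelty is claimed for it. The simplification is that it produces a complete instance of Problem 1 as it stands. Since the observation is all of $L$, there is also no need to determine which grains fit inside it.

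Both that proof and the one in [1] let the grain vary with the site. In a Boolean model the grains are identically distributed up to translation, so non-random grains must be translates of a single shape. Theorem 2 supplies this further step.

Hardness of covering by translates of one shape is known in other settings. For squares it is proved with planar gadgets [5,6], and there the shape is fixed and convex, which ours is not. The closest construction is that of Oka, Inaba and Iino [7, Section 5], who cover an interval by *disjoint* translates of one template that may overhang it. They use a Golomb ruler, stopper patterns, and a frame that leaves a central blank. Two forced translates play the part of the frame below, and no ruler or stoppers are needed. Related ideas are Winslow's encoding of a set system in one polyomino [8] and the masking of unwanted sums by Abboud et al. [9]. I have not found the construction of Theorem 2 in the literature.

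Section 2 proves the main theorem and then draws its consequences for single-grain models and skeletons. Section 3 concludes.

## 2. Germ estimation is NP-complete

**Theorem 1.** *Problem 1 is NP-complete. It remains so when $\lambda$ is any fixed rational in $(0,1/2)$ and $S=L$.*

**Proof.** The problem is in NP, since $\ell(P)$ can be computed exactly from $P$ in polynomial time.

Take a CNF formula in $n$ variables. Let the sites of $L$ be its $2n$ literals $a$ and its clauses $C$, and put

$$G_a=\{a,\bar a\}\cup\{C: a\in C\},\qquad G_C=\{C\},$$

$$S=L,\qquad \theta=\lambda^n(1-\lambda)^{|L|-n}.$$

This takes polynomial time. Since $\lambda<1-\lambda$, we have $\ell(P)\ge\theta$ exactly when $U(P)=L$ and $|P|\le n$.

Only the grains at $a$ and $\bar a$ contain the site $a$. So at most $n$ germs cover all the literal sites if and only if they consist of one literal of each variable, that is, they form a truth assignment. Such an assignment covers the site $C$ if and only if it satisfies $C$. Hence $\theta$ is attained if and only if the formula is satisfiable. □

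In particular, computing a maximum likelihood estimate is NP-hard: the estimate is a satisfying assignment whenever one exists. This holds for every real $\lambda\in(0,1/2)$, since the maximizers do not depend on $\lambda$ in that range.

Three comments locate the limits of the theorem.

- **High intensity.** For $\lambda\ge1/2$ it is optimal to take every site whose grain lies in $S$ (cf. [1]), so the range of $\lambda$ cannot be enlarged unless P = NP.

- **Random grains.** Hardness passes to every class of models that contains the fixed-grain ones. Suppose that the grains are independent, that their distributions are listed with rational probabilities, and that they are estimated together with the germs. The likelihood is then still an explicit product, so the problem is still NP-complete.

- **Random grains summed out.** Here the problem is NP-hard, but it is not in NP unless NP = coNP. To see this, take as sites the $n$ variables and the clauses of a CNF formula $F$, together with one more site $*$, and let $S=L\setminus\{*\}$. A germ at a variable $x$ carries $\{x\}\cup\{C:x\in C\}$ or $\{x\}\cup\{C:\bar x\in C\}$, each with probability $1/2$. Every other site carries $L$. Only the set of all variables can produce $S$, and its likelihood is $\lambda^n(1-\lambda)^{|L|-n}2^{-n}$ times the number of satisfying assignments of $F$. Now let $F$ be the gate-by-gate CNF encoding [10] of the negation of a formula $H$ in $r$ variables. It has one satisfying assignment for each assignment that falsifies $H$. That number reaches $2^r$ exactly when $H$ is unsatisfiable, so the threshold problem is coNP-hard.

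### 2.1. Ramifications: a single grain

Call a model on a lattice $\Lambda\subset\mathbb Z^d$ *single-grain* if the grain at each site $p$ is $(K+p)\cap\Lambda$, for one finite set $K$ containing the origin. The set $K$ is part of the input. Below, $[a,b]$ denotes an interval of integers.

**Theorem 2.** *For every fixed rational $\lambda\in(0,1/2)$, Problem 1 is NP-complete for single-grain models in which the lattice and the observation are solid rectangles in $\mathbb Z^2$. The same holds for intervals in $\mathbb Z$.*

**Proof.** Membership in NP is inherited from Theorem 1. Take the instance built in its proof and number the sites $1,\dots,N$. Put $w=N+1$ and $G_0=G_w=\emptyset$. The new grain is a rectangle with holes punched in it:

$$K=\big([0,3w]\times[0,N]\big)\setminus\{(2w-t,\,i):\ 0\le t\le w,\ 1\le i\le N,\ i\notin G_t\}.$$

The observation is $R=[0,4w]\times[0,N]$, on the lattice $\Lambda=[0,7w]\times[0,2N]$.

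Each germ lies in its own grain, so germs that produce $R$ lie in $R$, and their grains are not clipped by $\Lambda$. Since $K$ contains the corners of its bounding box, the translates of $K$ inside $R$ are exactly $K_t=K+(t,0)$ for $0\le t\le w$. Three facts hold (cf. Fig. 1).

1. Only $K_0$ contains $(0,0)$, and only $K_w$ contains $(4w,0)$. Both must therefore be used.
2. All holes of $K$ lie in columns $[w,2w]$. So $K_0$ fills columns $[0,w-1]$ and $[2w+1,3w]$ of $R$, and $K_w$ fills columns $[w,2w-1]$ and $[3w+1,4w]$. Both contain $(2w,0)$. It remains only to cover the points $(2w,i)$ with $1\le i\le N$.
3. Such a point lies in $K_t$ if and only if $(2w-t,i)\in K$, that is, if and only if $i\in G_t$.

The germ sets that produce $R$ are thus exactly the sets $(\{0,w\}\cup P)\times\{0\}$ with $P\subseteq[1,N]$ and $U(P)=L$. Hence the threshold $\lambda^{n+2}(1-\lambda)^{|\Lambda|-n-2}$ is attained if and only if the formula is satisfiable. The construction takes polynomial time, as $|\Lambda|=O(N^2)$.

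For $\mathbb Z$, apply the map $(x,y)\mapsto x+(4w+1)y$. It takes $R$ bijectively onto an interval $[0,M]$, and takes $K$ to a set with minimum $0$ and maximum $M-w$. The translates of this set inside $[0,M]$ are precisely the images of $K_0,\dots,K_w$. The same argument therefore applies on the lattice $[0,2M]$. □

```
     K = K_0          K_0 ∪ K_3           K_1

   ###.##.###       ######.######     .###.##.###..
   ###..#.###       ######.######     .###..#.###..
   ##########       #############     .##########..
```

Fig. 1. The construction applied to the toy family $G_1=\{1,2\}$, $G_2=\{2\}$, with $w=3$ and row 0 at the bottom. The two forced translates leave a slit in column 6, which $K_1$ fills.

In a *lattice Boolean model*, each site receives an independent Poisson number of germs with mean $\mu$. The occupied sites then form a Bernoulli process of intensity $\lambda=1-e^{-\mu}$. Theorem 2 therefore gives the lattice statement in [1, Corollary 1], with identically distributed grains.

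**Corollary 1.** *Fix $\mu$ so that $1-e^{-\mu}$ is a rational in $(0,1/2)$. For Boolean models on a finite lattice with one non-random grain, given as input, maximum likelihood estimation of the occupied sites is NP-complete in its threshold form.*

### 2.2. Ramifications: minimal skeletons

A skeleton representation of a finite set $S\subset\mathbb Z^d$ expresses $S$ as a union of translates of shapes from a family $\mathcal G$ [1, Section 2.1].

**Corollary 2.** *Given $S$, a finite family $\mathcal G$ of finite shapes, and an integer $k$, it is NP-complete to decide whether $S$ has a representation with at most $k$ translates. This remains true when $\mathcal G$ has one member and $S$ is a rectangle in $\mathbb Z^2$ or an interval in $\mathbb Z$.*

**Proof.** A smallest representation has at most $|S|$ translates and serves as a certificate. For hardness, take $S=R$, $\mathcal G=\{K\}$ and $k=n+2$ in the proof of Theorem 2, or use the images of $R$ and $K$ in $\mathbb Z$. □

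## 3. Conclusions

For fixed grains on a finite lattice and intensity below $1/2$, the NP-completeness of germ estimation follows from Cook's theorem in one step: with literals and clauses as sites, the germ sets of size $n$ that cover the lattice are the satisfying assignments. Punching the same incidence pattern into a rectangle carries the result over to a single translated grain, in one or two dimensions. That grain depends on the formula, and nothing is claimed here about a grain fixed in advance or about continuous Boolean models.

## References

[1] N.D. Sidiropoulos, On the tractability of estimating the germ process of certain germ–grain random set models and related problems, Pattern Recognition 32 (1999) 1667–1674.

[2] S.A. Cook, The complexity of theorem-proving procedures, Proc. 3rd ACM Symposium on Theory of Computing, 1971, pp. 151–158.

[3] M.R. Garey, D.S. Johnson, Computers and Intractability: A Guide to the Theory of NP-Completeness, Freeman, New York, 1979.

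[4] R.M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum, New York, 1972, pp. 85–103.

[5] R.J. Fowler, M.S. Paterson, S.L. Tanimoto, Optimal packing and covering in the plane are NP-complete, Inform. Process. Lett. 12 (1981) 133–137.

[6] M. Abrahamsen, J. Stade, Hardness of packing, covering and partitioning simple polygons with unit squares, arXiv:2404.09835, 2024.

[7] K. Oka, N. Inaba, A. Iino, Covering a polyomino-shaped stain with non-overlapping identical stickers, arXiv:2602.19525, 2026.

[8] A. Winslow, Inapproximability of the smallest superpolyomino problem, arXiv:1210.3877, 2012.

[9] A. Abboud, N. Fischer, R. Safier, N. Wallheimer, Recognizing sumsets is NP-complete, arXiv:2410.18661, 2024.

[10] G.S. Tseitin, On the complexity of derivation in propositional calculus, in: Studies in Constructive Mathematics and Mathematical Logic, Part II, 1968, pp. 115–125.
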